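# Proximal tilting and dimension-free variance bounds for dynamic importance sampling

Claude

*Autonomous unpublished manuscript*

### Abstract

Dupuis and Wang posed the choice of exponential tilts for a random walk as a control problem, and analyzed it on the logarithmic scale in fixed dimension. We bound its value before any limit is taken. Suppose that the increments are iid, with a density whose exponential tilts all satisfy a logarithmic Sobolev inequality with constant $\kappa$. Let $F$ be any functional of the scaled path that is $L$-Lipschitz for the supremum norm. We show that some scheme using one exponential tilt per step estimates $Ee^{-nF}$ with second moment at most $e^{2\kappa L^2}$ times the squared mean, for every horizon $n$ and every dimension. This follows by applying a general verification theorem to the exact value function. The theorem converts any log-Lipschitz supermartingale bound on a mean into a second moment bound, by one proximal step per increment. There are two converse results. For standard Gaussian increments and $L$-Lipschitz functions of the endpoint, revising the tilt only every $b$ steps gives a worst-case ratio between $e^{bL^2/2}$ and $e^{bL^2}$. For product laws $\mu^{\otimes k}$, a bound uniform in $k$ and $n$ holds for some $L>0$ if and only if $\mu$ satisfies a Poincaré inequality.

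# 1 Introduction

In [9, 10], Dupuis and Wang treat importance sampling for a random walk as a control problem. At each step the designer picks an exponential tilt, and the cost is the second moment of the estimator. As the number of steps $n$ grows, the problem becomes a differential game. A smooth subsolution of its Isaacs equation then yields a scheme whose second moment is controlled up to a factor $e^{o(n)}$.

That factor leaves two questions open. Can the number of samples stay bounded for general problems, including the path-dependent and constrained ones singled out in [10, Remark 8.1]? And does the method survive in high dimension, where one most needs Monte Carlo?

We answer both questions for a large class of increment laws by working with the control problem itself. Let $S$ be the path of the walk and $p=E\exp\{-nF(S/n)\}$. Let $V$ be the infimum of the second moment over dynamic exponential tilts. If the increments have a density whose tilts satisfy a logarithmic Sobolev inequality with constant $\kappa$, and $F$ is $L$-Lipschitz for the supremum norm, then

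$$p^2\le V\le e^{2\kappa L^2}p^2. \tag{1.1}$$

Neither $n$ nor the dimension appears in the constant. No convexity or smoothness of $F$ is needed, and nothing is assumed about the most likely paths. Probabilities are treated by majorizing their indicator functions.

The main contribution is the verification theorem behind (1.1). It starts from a log-Lipschitz supermartingale that proves an upper bound on $p$, and produces a scheme whose second moment is at most a constant times the square of that bound. A proximal step takes the place of mollification. We also show that frequent feedback and a spectral gap are both necessary for results of this kind.

Bounded relative error for state-dependent tilting was proved by Blanchet, Leder and Glynn [4] for sample means and regular convex sets in fixed dimension. The Lyapunov method [3] gives nonasymptotic bounds, but it requires a solution of the nonlinear inequality for the second moment. Here only the linear inequality for the mean is required. Nonconvex sets are treated by static mixtures in [17, 7], and vanishing relative error is obtained for diffusions under regularity assumptions in [18]. The recent papers [15, 19] improve on a single tilt by using local information about the event. The sensitivity of importance sampling to dimension and horizon is quantified in [14]. We know of no earlier bound that is uniform in the horizon, the dimension and the Lipschitz functional.

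The analytic input is the hypercontractivity of Hamilton–Jacobi equations, due to Bobkov, Gentil and Ledoux [5]. What is new is that this inequality is exactly what one step of the game requires, and that it can be iterated without loss. The iteration uses an auxiliary shifted path, a device that also appears in the study of Rényi divergences [1].

The scope should be stated clearly. Inequality (1.1) uses the exact conditional expectations, and we do not claim that these are cheap to compute. With a cruder supermartingale one obtains a correspondingly cruder bound. Bounded discrete increments are covered only under a convexity assumption.

Sections 2 and 3 recall the control problem and explain the idea for sums. Sections 4 through 6 give the assumptions, the subsolutions and the scheme. The main results are stated in Section 7. Section 8 constructs subsolutions and Section 9 gives examples. The remaining proofs are in the appendices.

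**Notation.** The Euclidean norm is $|\cdot|$. A path is written $s_{1:j}=(s_1,\dots,s_j)$, with $s_0=0$. Lipschitz constants of functions of a path refer to the norm $\max_i|s_i|$. For $\kappa>0$,

$$Q_\kappa\rho(y)\doteq\inf_{w\in\mathbb R^d}\left[\rho(w)+\frac{|y-w|^2}{2\kappa}\right].$$

**Functional inequalities.** Let $\mathrm{Ent}_\nu(h)\doteq\int h\log h\,d\nu-\int h\,d\nu\,\log\int h\,d\nu$. A probability measure $\nu$ satisfies the *logarithmic Sobolev inequality* with constant $\kappa$, or the *Poincaré inequality* with constant $\sigma^2$, if respectively

$$\mathrm{Ent}_\nu(h^2)\le2\kappa\int|\nabla h|^2d\nu,\qquad \mathrm{Var}_\nu(h)\le\sigma^2\int|\nabla h|^2d\nu$$

for all smooth $h$ of compact support. By approximation these extend to smooth $h$ with $h,\nabla h\in L^2(\nu)$, and to bounded Lipschitz $h$ when $\nu$ has a density. Both pass to product measures with the same constant [2].

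# 2 An overview of dynamic importance sampling

## 2.1 Schemes

Let $Y_1,Y_2,\dots$ be iid with law $\mu$ on $\mathbb R^d$, and let $S_j=Y_1+\dots+Y_j$. Define

$$H(\alpha)\doteq\log\int e^{\langle\alpha,y\rangle}\mu(dy),\qquad \mu_\alpha(dy)\doteq e^{\langle\alpha,y\rangle-H(\alpha)}\mu(dy).$$

Given a stopping time $\tau\ge1$ of the walk and Borel functions $f_j\ge0$, we wish to estimate

$$p\doteq E\left[f_\tau(S_{1:\tau})1_{\{\tau<\infty\}}\right].$$

The main case is a fixed horizon $\tau\equiv n$.

A *scheme* simulates a path $\bar S$ recursively. It chooses $\alpha_j$, with $H(\alpha_j)<\infty$, as a Borel function of $\bar S_{1:j}$. It then draws $\bar Y_{j+1}$ from $\mu_{\alpha_j}$ and sets $\bar S_{j+1}=\bar S_j+\bar Y_{j+1}$. With $\tau$ evaluated on $\bar S$, the likelihood ratio and the estimator are

$$\Lambda_j\doteq\prod_{i=0}^{j-1}e^{H(\alpha_i)-\langle\alpha_i,\bar Y_{i+1}\rangle},\qquad Z\doteq\Lambda_\tau f_\tau(\bar S_{1:\tau})1_{\{\tau<\infty\}}.$$

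Summing over the values of $\tau$ shows that $EZ=p$. Let $V$ be the infimum of $EZ^2$ over all schemes.

## 2.2 Efficiency

Jensen's inequality gives $V\ge p^2$. To reach relative standard deviation $\varepsilon$ one needs $(EZ^2/p^2-1)/\varepsilon^2$ replications. Asymptotic optimality in the sense of [10] means that $EZ^2/p^2=e^{o(n)}$. *Bounded relative error* means that this ratio stays bounded.

We work mostly with the unscaled walk. The function $G(s)=-nF(s/n)$ has the same Lipschitz constant as $F$, so a fixed Lipschitz constant corresponds to the large deviation regime.

# 3 An introduction to the role of the proximal step

This section is an informal overview for a payoff $e^{G(S_n)}$, with $G$ an $L$-Lipschitz function. Consider the monotone operators

$$\mathcal Pg(x)\doteq\log\int e^{g(x+y)}\mu(dy),\qquad \mathcal Tg(x)\doteq\inf_\alpha\frac12\log\int e^{2g(x+y)+H(\alpha)-\langle\alpha,y\rangle}\mu(dy).$$

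Then $\log p=\mathcal P^nG(0)$. The dynamic programming equation of [10, Section 3.2] reads $\frac12\log V=\mathcal T^nG(0)$.

One always has $\mathcal P\le\mathcal T$, with equality on affine functions. This is why the two operators have the same large deviation limit. Near a corner of $g$, however, their difference is of order one. Adding these errors over $n$ steps is too costly.

We use instead the relation

$$\mathcal TQ_\kappa\le Q_\kappa\mathcal P.$$

It contains no error term, so it iterates to $\mathcal T^nQ_\kappa\le Q_\kappa\mathcal P^n$. Since $Q_\kappa g\le g$ for every $g$, and $G\le Q_\kappa G+\kappa L^2/2$, we get

$$\mathcal T^nG\le\mathcal P^nG+\kappa L^2/2.$$

The price of regularization is thus paid once, whatever the value of $n$.

# 4 The general setup

The following condition involves two constants $L,\kappa>0$.

**Condition 4.1**

1. $\int e^{L|y|}\mu(dy)<\infty$.
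2. *For every $|\alpha|\le L$ and every $2L$-Lipschitz function $\rho:\mathbb R^d\to\mathbb R$,*

$$\int e^{2Q_\kappa\rho}\,d\mu_\alpha\le\left(\int e^{\rho}\,d\mu_\alpha\right)^2. \tag{4.1}$$

The *convex form* of Condition 4.1 requires (4.1) only for convex $\rho$. The next lemma is derived from known inequalities in Appendix B.

**Lemma 4.1**

1. *Suppose that $\mu$ has a density, $H$ is finite, and every $\mu_\alpha$ satisfies the logarithmic Sobolev inequality with constant $\kappa$. Then Condition 4.1 holds with this $\kappa$ for every $L$.*
2. *Suppose that $\mu$ satisfies the Poincaré inequality with constant $\sigma^2>0$. Then Condition 4.1 holds for $L\le1/(9\sigma)$ and $\kappa=C_0\sigma^2$, where $C_0$ is a universal constant.*
3. *Suppose that $\mu$ is a product of laws whose supports have diameter at most $D$. Then the convex form holds with $\kappa=4D^2$ for every $L$.*

**Remark 4.1** By the Bakry–Émery criterion [2], part 1 applies to any density $e^{-U}$ for which $U(y)-|y|^2/(2\kappa)$ is convex, since tilting adds an affine function to $U$. For the standard Gaussian law, $\kappa=1$. One may also multiply such a density by $e^{\varphi}$, with $\sup\varphi-\inf\varphi\le c$, and take any product of the resulting laws. By the Holley–Stroock lemma [2] the constant is then $\kappa e^c$. Multimodal laws are therefore included.

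# 5 Prelimit subsolutions

**Definition 5.1** *A* prelimit subsolution with slope $L$ *consists of a number $g_0$ and $L$-Lipschitz functions $g_j:(\mathbb R^d)^j\to\mathbb R$ such that*

$$\int e^{g_{j+1}(s_{1:j},\,s_j+y)}\mu(dy)\le e^{g_j(s_{1:j})} \tag{5.1}$$

*for all $j\ge0$ and all $s_{1:j}$. It is* Markov *if each $g_j$ depends only on $s_j$, and* convex *if each $g_j$ is convex.*

For a fixed horizon, only $g_0,\dots,g_n$ are needed.

**Remark 5.1** The counterpart of the subsolution $\bar W$ of [10] is $-2g/n$. Inequality (5.1) is linear in $e^g$, and it involves no control and no derivative. It makes $e^{g_j(S_{1:j})}$ a supermartingale. Hence $p\le e^{g_0}$ whenever the terminal condition

$$f_j\le e^{g_j}\quad\text{on the set of paths with }\tau=j \tag{5.2}$$

holds for every $j$.

# 6 Importance sampling based on prelimit subsolutions

Fix $\kappa$ and a prelimit subsolution with slope $L$. The *proximal scheme* maintains an auxiliary path $R$ along with $\bar S$. Start with $\alpha_0=0$ and $\bar S_0=R_0=0$, and repeat the following steps.

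1. Draw $\bar Y_{j+1}$ from $\mu_{\alpha_j}$ and set $\bar S_{j+1}=\bar S_j+\bar Y_{j+1}$.
2. Let $\alpha_{j+1}$ minimize
$$a\mapsto g_{j+1}\left(R_{1:j},\,\bar S_{j+1}-\kappa a\right)+\frac\kappa2|a|^2. \tag{6.1}$$
3. Set $R_{j+1}=\bar S_{j+1}-\kappa\alpha_{j+1}$.

The function (6.1) is continuous and coercive. If $|a|>L$, replacing $a$ by $(1-\varepsilon)a$ decreases it for small $\varepsilon$. Thus minimizers exist and have norm at most $L$. We take the lexicographically smallest, which is a Borel choice. In particular,

$$|\bar S_j-R_j|=\kappa|\alpha_j|\le\kappa L\quad\text{for all }j. \tag{6.2}$$

The path $R$ serves only to choose the tilts. The payoff is evaluated on $\bar S$, so the estimator is exactly unbiased. For a Markov subsolution, $\alpha_j$ depends only on $(\bar S_j,j)$, and the scheme belongs to the class of [10, Section 3.1].

# 7 Statement of the main results

**Theorem 7.1** *Assume Condition 4.1, and let $(g_j)$ be a prelimit subsolution with slope $L$. Under the proximal scheme,*

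$$N_j\doteq\Lambda_j^2\exp\left\{2g_j(R_{1:j})+\kappa|\alpha_j|^2\right\}$$

*is a supermartingale. If (5.2) holds, then*

$$EZ^2\le e^{2\kappa L^2}e^{2g_0}.$$

*For a Markov subsolution the factor $e^{2\kappa L^2}$ can be replaced by $e^{\kappa L^2}$. For a convex subsolution the convex form of Condition 4.1 suffices.*

The proof is in Appendix A. The next result is deduced from it in Section 8.1.

**Theorem 7.2** *Assume Condition 4.1. For every $n$ and every $L$-Lipschitz $G:(\mathbb R^d)^n\to\mathbb R$, there is a scheme for $p=Ee^{G(S_{1:n})}$ such that*

$$EZ^2\le e^{2\kappa L^2}p^2.$$

*If $G$ depends only on $s_n$, the factor is $e^{\kappa L^2}$. If $G$ is convex, the convex form of Condition 4.1 suffices.*

**Remark 7.1** The coefficient of $\kappa L^2$ in the endpoint bound cannot be lowered. Take $d=n=1$, $\mu=N(0,1)$ and $G(y)=\log\cosh(Ly)$. The tilt $\alpha$ has second moment $e^{\alpha^2}[e^{2L^2}\cosh(2L\alpha)+1]/2$, while $p^2=e^{L^2}$. Hence $V/p^2=\cosh(L^2)\ge e^{L^2}/2$.

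We next ask how often the state must be consulted. Let $\mu=N(0,I_d)$, and divide the $n$ steps into blocks of length $b$, where $b$ divides $n$. A *$b$-block scheme* draws the increments of each block from a mixture

$$\int N(\theta_1,I_d)\otimes\dots\otimes N(\theta_b,I_d)\,\pi(d\theta),$$

where $\pi$ may depend on the earlier blocks. It uses the exact likelihood ratio of the mixture. Let $V_b$ be the infimum of the second moment over these schemes. The case $b=1$ includes the randomized schemes of [10, Section 7], and $b=n$ includes all static mixtures of tilts.

**Theorem 7.3** *Let $\mu=N(0,I_d)$ and $p=Ee^{G(S_n)}$. For every $d$ and every $L$-Lipschitz $G:\mathbb R^d\to\mathbb R$,*

$$V_b\le e^{bL^2}p^2.$$

*For $G(x)=-L|x|$, with $n$, $b$ and $L$ fixed,*

$$\liminf_{d\to\infty}V_b/p^2\ge e^{bL^2/2}.$$

So for fixed $L$, the relative error is bounded uniformly over these problems exactly when the time between revisions is bounded. In sufficiently high dimension, every static mixture loses a factor exponential in $n$, even for the convex function $F(x)=L|x|$.

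The last result identifies the laws for which a dimension-free theory exists.

**Theorem 7.4** *For a probability measure $\mu$ on $\mathbb R^d$, the following are equivalent.*

1. *$\mu$ satisfies a Poincaré inequality.*
2. *There are $L>0$ and $C<\infty$ such that $V\le Cp^2$ for all $k$ and $n$, whenever the increments have law $\mu^{\otimes k}$ and the payoff is $e^{G(S_{1:n})}$ with $G$ bounded above and $L$-Lipschitz.*
3. *The same holds with $n$ restricted to $1$.*

Theorems 7.3 and 7.4 are proved in Appendix C. The latter shows that convexity cannot be dropped from the dimension-free bound for Bernoulli coordinates.

# 8 Construction of prelimit subsolutions

## 8.1 The exact solution

Given an $L$-Lipschitz $G$, define

$$g_j(s_{1:j})\doteq\log E\exp G(s_{1:j},\,s_j+S_1,\dots,s_j+S_{n-j}). \tag{8.1}$$

This is finite by part 1 of Condition 4.1. Changing $s_{1:j}$ by $\delta$ in the supremum norm changes the argument of $G$ by $\delta$, so $g_j$ is $L$-Lipschitz. Equality holds in (5.1), and we have $g_n=G$ and $e^{g_0}=p$.

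If $G$ depends only on $s_n$, the subsolution is Markov. If $G$ is convex, then so is $g_j$, by Hölder's inequality. Theorem 7.2 now follows from Theorem 7.1. ■

## 8.2 Piecewise affine subsolutions

Prelimit subsolutions with slope $L$ are closed under the operations $g\wedge g'$ and $\log(e^g+e^{g'})$. This allows one to use the affine functions of [10, Section 9.1],

$$\bar W_k(x,t)=-2\langle\bar\alpha_k,x\rangle+\bar c_k-2(1-t)H(\bar\alpha_k),\qquad k=1,\dots,K.$$

Suppose that $|\bar\alpha_k|\le L$ and $\min_k\bar W_k(\cdot,1)\le2F$. Then

$$g_j(s_j)\doteq\log\sum_{k=1}^K\exp\left\{-\frac n2\bar W_k\left(\frac{s_j}n,\frac jn\right)\right\}$$

is a convex Markov subsolution with $e^{-nF(s_n/n)}\le e^{g_n(s_n)}$. Under the convex form of Condition 4.1,

$$EZ^2\le e^{\kappa L^2}\left(\sum_{k=1}^Ke^{-n\bar W_k(0,0)/2}\right)^2.$$

Here (6.1) is an explicit, smooth and strongly convex minimization problem.

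# 9 Examples

## 9.1 Example: State-dependent and constrained dynamics

Consider the recursion

$$X_{j+1}=X_j+\frac1n\left[v(X_j)+Y_{j+1}\right],$$

with $X_0$ fixed and $v$ an $M$-Lipschitz vector field. By Gronwall's inequality, the path $X$ is an $e^M$-Lipschitz function of $S/n$. Let $F$ be an $\ell$-Lipschitz functional of $X$, and assume Condition 4.1 with $L=\ell e^M$. Theorem 7.2 gives a scheme for $Ee^{-nF(X)}$ with

$$EZ^2/p^2\le\exp\{2\kappa\ell^2e^{2M}\}.$$

The same argument applies to a queueing model obtained from the walk through a Lipschitz Skorokhod map [8]. The Lipschitz constant of that map replaces $e^M$. No boundary conditions have to be checked.

## 9.2 Example: Estimating $P\{S_n\in A\}$ for arbitrary $A$

**Corollary 9.1** *Suppose that Condition 4.1 holds for all $L$ with the same $\kappa$. For every nonempty Borel set $A\subset\mathbb R^d$, the problem of estimating $P\{S_n\in A\}$ satisfies*

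$$V\le\left(E\exp\left\{-\frac{\mathrm{dist}(S_n,A)^2}{2\kappa}\right\}\right)^2.$$

**Proof.** Let $h_L(r)=r^2/(2\kappa)$ for $r\le\kappa L$, and $h_L(r)=Lr-\kappa L^2/2$ otherwise. Use (8.1) with the $L$-Lipschitz function $G(s_n)=-h_L(\mathrm{dist}(s_n,A))$.

If $\bar S_n\in A$, then $\mathrm{dist}(R_n,A)\le\kappa|\alpha_n|\le\kappa L$, and so $2G(R_n)+\kappa|\alpha_n|^2\ge0$. Hence $Z^2\le N_n$, and Theorem 7.1 gives $V\le(Ee^{G(S_n)})^2$. Now let $L\to\infty$ and use dominated convergence. ■

Thus $\sqrt V$ is at most the probability of the target blurred on the scale $\sqrt\kappa$. For the sample mean this scale is $\sqrt\kappa/n$.

## 9.3 Example: Path-dependent events

Let $\ps i$ be a $1$-Lipschitz functional of the path, and set

$$T(a)\doteq P\{\psi(S_{1:n}/n)\ge a\},\qquad I(a)\doteq-\frac1n\log T(a).$$

Bounded relative error holds at most levels $a$, with no assumption on the shape of the event.

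**Corollary 9.2** *Assume Condition 4.1 and let $\gamma>0$. For every $a$ with $T(a)\ge e^{-n\gamma}$, outside a set of Lebesgue measure at most $2\gamma/L$, there is a scheme for $T(a)$ with*

$$EZ^2\le4e^{2\kappa L^2}T(a)^2.$$

*The exceptional set may depend on $\mu$, $\psi$, $n$ and $L$.*

**Proof.** The indicator of the event is at most $e^G$, where $G(s)=-nL(a-\psi(s/n))^+$ is $L$-Lipschitz. Moreover,

$$Ee^{G(S_{1:n})}=\int_0^\infty nLe^{-nLu}T(a-u)\,du.$$

This is at most $2T(a)$ whenever

$$I(a)\le I(a-u)+Lu/2\quad\text{for all }u\ge0. \tag{9.1}$$

For such $a$, Theorem 7.1 and (8.1) give the stated bound.

It remains to measure the set where (9.1) fails. Put $J(a)=\inf_{u\ge0}[I(a-u)+Lu/2]$. Then $J$ is nondecreasing and $0\le J\le I$. For $h>0$,

$$\min\{J(a)+Lh/2,\ I(a)\}\le J(a+h)\le J(a)+Lh/2.$$

So $J$ is Lipschitz, and its right derivative is $L/2$ wherever $J(a)<I(a)$. These are the points where (9.1) fails. Since $J$ increases by at most $\gamma$ on the interval $\{I\le\gamma\}$, such points have measure at most $2\gamma/L$ in that interval. ■

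**Remark 9.1** For Gaussian increments and convex $\psi$, the good levels can be named. Let $m$ be a median of $\psi(S_{1:n}/n)$ and let $\eta>0$. Then (9.1) holds at *every* $a\ge m+\eta$ with $I(a)\le\gamma$, provided $L\ge2(2\gamma+\sqrt{2\gamma})/\eta$.

To see this, let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality [11], $z(a)=\Phi^{-1}(P\{\psi\le a\})$ is concave. Since $z(m)\ge0$, we have $z(a)-z(a-u)\le uz(a)/\eta$ for $0\le u<a-m$. The normal hazard rate at $z\ge0$ is at most $z+1$, and $z(a)\le\sqrt{2n\gamma}$. Therefore

$$I(a)-I(a-u)\le(2\gamma+\sqrt{2\gamma})u/\eta.$$

For $u\ge a-m$ the left side is at most $\gamma\le\gamma u/\eta$.

## 9.4 Example: Level crossing

Let $A$ be a nonempty Borel set with $0\notin A$, and let $\tau$ be its hitting time. Define

$$g(x)\doteq\log E\exp\left\{-L\inf_{j\ge0}\mathrm{dist}(x+S_j,A)\right\}.$$

This function is $L$-Lipschitz and vanishes on $A$. Omitting $j=0$ from the infimum shows that $\int e^{g(x+y)}\mu(dy)\le e^{g(x)}$. Under Condition 4.1, the proximal scheme for $P\{\tau<\infty\}$ therefore satisfies

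$$EZ^2\le e^{\kappa L^2}\left(E\exp\left\{-L\inf_{j\ge0}\mathrm{dist}(S_j,A)\right\}\right)^2.$$

No approximation by a finite horizon is needed for this second moment bound.

# 10 Summary

Under Condition 4.1, the value of the importance sampling control problem for a log-Lipschitz payoff is within an explicit factor of the Jensen bound. The factor does not depend on the horizon or the dimension. More generally, a log-Lipschitz supermartingale bound on the mean is already a design for a scheme. For Gaussian walks, uniform bounds require feedback at bounded intervals, and for product laws they require a Poincaré inequality.

What remains is a linear problem: to find computable solutions of (5.1) with $e^{g_0}$ close to $p$. It would also be of interest to extend Theorem 7.1 to the eigenfunction tilts used for Markov chains in [10].

# A Appendix. Proof of Theorem 7.1

Condition on $\bar S_{1:j}$, and write $\alpha=\alpha_j$ and $y=\bar Y_{j+1}$. Define

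$$\rho(w)\doteq g_{j+1}(R_{1:j},R_j+w)-\langle\alpha,w\rangle.$$

Since $|\alpha|\le L$, this function is $2L$-Lipschitz. It is convex if $g_{j+1}$ is.

In (6.1), substitute $w=y+\kappa(\alpha-a)$. Then $\bar S_{j+1}-\kappa a=R_j+w$, and

$$\frac\kappa2|a|^2=\frac\kappa2|\alpha|^2+\langle\alpha,y-w\rangle+\frac{|y-w|^2}{2\kappa}.$$

The function (6.1) therefore equals

$$\frac\kappa2|\alpha|^2+\langle\alpha,y\rangle+\rho(w)+\frac{|y-w|^2}{2\kappa}.$$

Minimizing over $a$, or equivalently over $w$, gives

$$g_{j+1}(R_{1:j+1})+\frac\kappa2|\alpha_{j+1}|^2=\frac\kappa2|\alpha|^2+\langle\alpha,y\rangle+Q_\kappa\rho(y).$$

Since $\Lambda_{j+1}=\Lambda_je^{H(\alpha)-\langle\alpha,y\rangle}$, the linear terms cancel and

$$N_{j+1}=\Lambda_j^2\,e^{\kappa|\alpha|^2+2H(\alpha)}\,e^{2Q_\kappa\rho(y)}.$$

The conditional law of $y$ is $\mu_\alpha$. Applying (4.1) and then (5.1),

$$\begin{aligned}
E[N_{j+1}\mid\bar S_{1:j}]&\le\Lambda_j^2e^{\kappa|\alpha|^2}\left(e^{H(\alpha)}\int e^\rho\,d\mu_\alpha\right)^2\\
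&=\Lambda_j^2e^{\kappa|\alpha|^2}\left(\int e^{g_{j+1}(R_{1:j},R_j+w)}\mu(dw)\right)^2\le N_j.
\end{aligned}$$

Thus $N$ is a nonnegative supermartingale. Optional stopping and Fatou's lemma yield

$$E\left[N_\tau1_{\{\tau<\infty\}}\right]\le N_0=e^{2g_0}. \tag{A.1}$$

By (6.2), $g_j(\bar S_{1:j})\le g_j(R_{1:j})+\kappa L^2$. Together with (5.2), this gives $Z^2\le e^{2\kappa L^2}N_\tau$ on $\{\tau<\infty\}$. In the Markov case,

$$2g_j(\bar S_j)\le2g_j(R_j)+2\kappa L|\alpha_j|\le2g_j(R_j)+\kappa|\alpha_j|^2+\kappa L^2,$$

so that $Z^2\le e^{\kappa L^2}N_\tau$ on the same event. Both bounds now follow from (A.1). ■

# B Appendix. Proof of Lemma 4.1

## B.1 From an entropy inequality to (4.1)

We reproduce the argument of [5] in order to track the Lipschitz constants. Suppose that $\nu$ has a density and that

$$\mathrm{Ent}_\nu(e^\varphi)\le\frac\kappa2\int|\nabla\varphi|^2e^\varphi\,d\nu \tag{B.1}$$

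for all bounded $4L$-Lipschitz $\varphi$.

Let $\rho$ be bounded and $2L$-Lipschitz, and set $u_t=Q_t\rho$ with $u_0=\rho$. By the Hopf–Lax theory [12, Section 3.3], $u$ is bounded, jointly Lipschitz, and $2L$-Lipschitz in space. It satisfies $\partial_tu=-|\nabla u|^2/2$ almost everywhere.

For $0\le t\le\kappa$, put

$$\lambda=1+t/\kappa,\qquad M(t)=\int e^{\lambda u_t}d\nu,\qquad \Psi(t)=\lambda^{-1}\log M(t).$$

Then $\Psi$ is Lipschitz. For almost every $t$,

$$\lambda^2M(t)\Psi'(t)=\frac1\kappa\mathrm{Ent}_\nu(e^{\lambda u_t})-\frac{\lambda^2}2\int|\nabla u_t|^2e^{\lambda u_t}d\nu\le0,$$

by (B.1). The inequality $\Psi(\kappa)\le\Psi(0)$ is (4.1) for $\nu$ and bounded $\rho$.

For any probability measure, the bounded case implies the general one. Indeed, we may assume that $e^\rho$ is integrable. Let $\rho_m=(-m)\vee\rho\wedge m$. The infima defining $Q_\kappa\rho_m(y)$ and $Q_\kappa\rho(y)$ are attained in a fixed ball about $y$, so $Q_\kappa\rho_m\to Q_\kappa\rho$ pointwise. Apply Fatou's lemma on the left of (4.1). On the right, use dominated convergence and $e^{\rho_m}\le1+e^\rho$.

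## B.2 The three cases

**Part 1.** The logarithmic Sobolev inequality for $h=e^{\varphi/2}$ is (B.1) with $\nu=\mu_\alpha$. Finiteness of $H$ gives the moment condition.

**Part 2.** We use two results of Bobkov and Ledoux [6]. If $\nu$ satisfies the Poincaré inequality with constant $s^2$, then $\int e^{r|y|}d\nu<\infty$ for $r<2/s$. Also, with $C$ a universal constant,

$$\mathrm{Ent}_\nu(e^\varphi)\le Cs^2\int|\nabla\varphi|^2e^\varphi\,d\nu \tag{B.2}$$

for all bounded $\varphi$ with Lipschitz constant at most $1/s$. The first result gives the moment condition.

Let $|\alpha|\le L$ and $w=(d\mu_\alpha/d\mu)^{1/2}$, so that $\nabla w=\alpha w/2$. Given a smooth $h$ of compact support, choose $c$ with $\int(h-c)w\,d\mu=0$. In the norm of $L^2(\mu)$, the Poincaré inequality gives

$$\|(h-c)w\|\le\sigma\|w\nabla h\|+\frac{\sigma|\alpha|}2\|(h-c)w\|.$$

Since $\sigma|\alpha|\le1$, the law $\mu_\alpha$ satisfies the Poincaré inequality with constant $4\sigma^2$.

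For $0<\delta\le\sigma^2$, the law $\nu=\mu_\alpha*N(0,\delta I_d)$ has a density. Poincaré constants are subadditive under convolution, so $\nu$ satisfies the inequality with $s^2=5\sigma^2$. Since $4L\le1/s$, (B.2) implies (B.1) with $\kappa=10C\sigma^2$. Thus (4.1) holds for $\nu$ and bounded $\rho$. Let $\delta\to0$ to obtain it for $\mu_\alpha$, and remove the boundedness as above.

**Part 3.** Each $\mu_\alpha$ is again a product of laws with supports of diameter at most $D$. Maurey's convex infimum convolution inequality [16, Theorem 3] states that, for such a product and convex $\varphi$,

$$\int e^{Q_{2D^2}\varphi}d\mu_\alpha\int e^{-\varphi}d\mu_\alpha\le1.$$

Take $\varphi=2\rho$, and note that $Q_{2D^2}(2\rho)=2Q_{4D^2}\rho$. Jensen's inequality gives $(\int e^{-2\rho}d\mu_\alpha)^{-1}\le(\int e^\rho d\mu_\alpha)^2$, which proves (4.1). ■

# C Appendix. The converse results

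## C.1 Proof of Theorem 7.3

Let $B_1,\dots,B_{n/b}$ be the block sums. Their law $N(0,bI_d)$ satisfies Condition 4.1 with $\kappa=b$. Tilting a block sum by $\alpha$ is implemented by drawing each increment of the block from $N(\alpha,I_d)$, and the likelihood ratio is the same. The upper bound is therefore Theorem 7.2 applied to the block sums.

For the lower bound, let $\lambda=L/(2\sqrt{nd})$ and define

$$\Delta\doteq-\lambda\sum_k(|B_k|^2-bd),\qquad \Gamma\doteq-L\left(|S_n|-\sqrt{nd}\right).$$

Write $\bar E$ for expectation under a $b$-block scheme. If $B\sim N(\theta,bI_d)$, then

$$Ee^{-2\lambda|B|^2}=(1+4\lambda b)^{-d/2}\exp\left\{-\frac{2\lambda|\theta|^2}{1+4\lambda b}\right\},$$

which is largest at $\theta=0$. Conditioning successively on the blocks gives $\bar Ee^{2\Delta}\le Ee^{2\Delta}$. By the Cauchy–Schwarz inequality,

$$\left(Ee^{G(S_n)+\Delta}\right)^2=\left(\bar E[Ze^\Delta]\right)^2\le\bar EZ^2\cdot Ee^{2\Delta}.$$

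Hence

$$\frac{V_b}{p^2}\ge\frac{(Ee^{\Gamma+\Delta})^2}{(Ee^\Gamma)^2\,Ee^{2\Delta}}. \tag{C.1}$$

Now let $d\to\infty$. We have $|S_n|/\sqrt{nd}\to1$ in probability, and

$$\Gamma=-\frac{L}{|S_n|+\sqrt{nd}}\left[\sum_k(|B_k|^2-bd)+\sum_{k\ne l}\langle B_k,B_l\rangle\right].$$

The pair of sums in brackets is a sum over the $d$ coordinates of iid centered vectors with uncorrelated components. By the central limit theorem, $(\Delta,\Gamma)$ converges in law to $(U,U+U')$. Here $U$ and $U'$ are independent centered Gaussian variables, with $U'$ possibly zero, and

$$v\doteq\mathrm{Var}\,U=\lambda^2\cdot\frac nb\cdot2b^2d=\frac{bL^2}2.$$

The three expectations in (C.1) behave as follows.

- By direct computation, $Ee^{2\Delta}=e^{2\lambda nd}(1+4\lambda b)^{-nd/(2b)}\to e^{2v}$.
- Gaussian concentration gives $Ee^{2(\Gamma-E\Gamma)}\le e^{2nL^2}$. Since $\mathrm{Var}|S_n|\le n$, we also have $0\le E\Gamma\le L\sqrt n$. So $e^\Gamma$ is uniformly integrable, and $Ee^\Gamma\to e^{v/2}Ee^{U'}$.
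- By Fatou's lemma, $\liminf Ee^{\Gamma+\Delta}\ge e^{2v}Ee^{U'}$.

The lower limit of (C.1) is therefore at least $e^{4v-v-2v}=e^{bL^2/2}$. ■

## C.2 Proof of Theorem 7.4

The Poincaré constant of $\mu^{\otimes k}$ is that of $\mu$. Thus statement 1 implies statement 2, by Lemma 4.1 and Theorem 7.2. Statement 2 clearly implies statement 3. Suppose now that $\mu$ satisfies no Poincaré inequality, and fix any $L>0$.

**Two distant sets.** We claim that for all $\eta\in(0,1/2)$ and $r>0$, there are $k$ and sets $A_\pm\subset\mathbb R^{dk}$ with

$$\mu^{\otimes k}(A_\pm)\ge\tfrac12-\eta,\qquad\mathrm{dist}(A_+,A_-)\ge r. \tag{C.2}$$

This follows from the main result of Gozlan, Roberto and Samson [13]. We include a short proof by their central limit method.

Choose a smooth $\varphi$ of compact support with $\mathrm{Var}_\mu(\varphi)=1$ and $\int|\nabla\varphi|^2d\mu<(\eta/r)^2$. Let

$$\varphi_k(y)\doteq k^{-1/2}\sum_{i=1}^k\left(\varphi(y_i)-\int\varphi\,d\mu\right),\qquad A_\pm\doteq\{\pm\varphi_k\ge\eta,\ |\nabla\varphi_k|\le\eta/r\}.$$

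By the central limit theorem and the law of large numbers, $\mu^{\otimes k}(A_\pm)\to1-\Phi(\eta)>\frac12-\eta$.

The Hessian of $\varphi_k$ has operator norm at most $M/\sqrt k$, where $M$ depends only on $\varphi$. If points of $A_+$ and $A_-$ were within distance $r$, Taylor's theorem would give $2\eta\le\eta+Mr^2/(2\sqrt k)$. This is false for large $k$, which proves (C.2).

**A payoff that no tilt can match.** Fix $m\ge2$, and consider one step with law $P=(\mu^{\otimes k})^{\otimes m}$. Put

$$E_\pm=(A_\pm)^m,\qquad G(y)=-L\,\mathrm{dist}(y,E_+\cup E_-).$$

With probability at least $1-2m\eta$, all $m$ components lie in $A_+\cup A_-$. Such a point either belongs to $E_+\cup E_-$ or is at distance at least $r$ from it. Therefore

$$p\le2\left(\tfrac12+\eta\right)^m+2m\eta+e^{-Lr}.$$

Every exponential tilt $\bar P$ of $P$ is a product over the $m$ components. Since $A_+$ and $A_-$ are disjoint, $\bar P(E_+)\bar P(E_-)\le4^{-m}$. So one of the two sets, say $E_*$, has $\bar P(E_*)\le2^{-m}$. The payoff equals $1$ on $E_*$, and the Cauchy–Schwarz inequality gives

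$$\bar EZ^2\ge\frac{P(E_*)^2}{\bar P(E_*)}\ge2^m\left(\tfrac12-\eta\right)^{2m}.$$

Letting $\eta\to0$ and $r\to\infty$ shows that the supremum of $V/p^2$ over the problems in statement 3 is at least $2^{m-2}$. Since $m$ and $L$ are arbitrary, statement 3 fails. ■
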